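# Optimal Acceleration under Unmatched Symmetric Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unmatched preconditioning applies a preconditioner $P$ to the gradient of a smooth convex loss and takes the proximity step in an unrelated metric $Q$. We determine how many gradient evaluations its fixed point costs when $P$ is symmetric positive definite and the preconditioned gradient is $\eta$-cocoercive in the metric $Q$. Let the spectrum of the preconditioned Hessian lie in $[m,\Lambda]$ with $0<m\le\Lambda\le1/\eta$, let $\kappa=\Lambda/m$, and let $\delta=\ln\operatorname{cond}(PQ)$. For every convex regularizer, we reach relative error $\varepsilon$ with
$$O\Big(\sqrt\kappa\,\Big(1+\frac{\delta^2}{\eta m}\Big)\ln\frac1\varepsilon\Big)$$
evaluations. In high dimension, no deterministic or randomized method improves on this order, even for least squares. This lower bound requires that $\kappa$ exceed an absolute constant, and that either $\delta^2\kappa$ does too or $\eta=1/\Lambda$. For least squares without strong convexity, the optimal worst-case residual after $n$ evaluations is of order $n^{-4/3}$ for every fixed $\delta>0$.

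**Index Terms:** Acceleration, cocoercivity, lower bounds, oracle complexity, preconditioning, proximal methods.

## I. Introduction

The proximal gradient algorithm (PGA) minimizes the sum of a smooth convex loss $f$ and a convex regularizer $g$. A preconditioner $P$ reduces its iteration count, but the standard theory then asks for the proximity operator of $g$ in the metric $P^{-1}$, which is rarely affordable. Savanier, Chouzenoux, Pesquet and Riddell [1] proposed to keep $P$ in the gradient step and to take the proximity step in a simple metric $Q$. Building on [2], they proved convergence for least squares under a cocoercivity condition and bounded the distance from the limit to the minimizer. They also observed a large speed-up in tomography.

Their analysis does not relate the iteration count to the quality of $P$, although speed is the purpose of the method. The obstacle is that the forward operator is a gradient for one scalar product, while the backward operator is a subdifferential for another. There is no common objective function, so the analysis of FISTA [3] does not apply. Bounds for general monotone inclusions do apply, but they ignore the gradient structure (see Appendix A).

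We determine the cost of the mismatch in terms of the preconditioned condition number $\kappa$, the cocoercivity constant, and $\delta=\ln\operatorname{cond}(PQ)$. Under the cocoercivity condition of [1], and for symmetric positive-definite $P$, we

(*i*) show that the unmatched iteration pays only a factor quadratic in $\delta$;

(*ii*) construct accelerated methods for general smooth convex losses;

(*iii*) prove matching lower bounds for randomized algorithms in high dimension.

When the cocoercivity constant equals the inverse smoothness constant and $\kappa$ is large, the worst-case numbers of gradient evaluations per digit of accuracy are of the following orders.

| | Matched ($Q=P^{-1}$) | Unmatched |
|---|---|---|
| Basic iteration | $\kappa$ | $\kappa+\delta^2\kappa^2$ |
| Best possible method | $\sqrt\kappa$ | $\sqrt\kappa+\delta^2\kappa^{3/2}$ |

Section II sets up the problem. Section III presents the algorithms and the main theorems. Section IV constructs the worst-case instances, and Section V concludes.

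## II. Unmatched proximal gradient algorithm

*a) Notation:* $\mathcal S_N^+$ is the set of symmetric positive-definite $N\times N$ matrices. $\Gamma_0(\mathbb R^N)$ is the set of proper lower semicontinuous convex functions. For $Q\in\mathcal S_N^+$, we write $\langle x,y\rangle_Q=\langle x,Qy\rangle$, and $\operatorname{prox}^Q_g(z)$ is the minimizer of $g+\frac12\|\cdot-z\|_Q^2$. The ratio of the extreme eigenvalues of $PQ$ is $\operatorname{cond}(PQ)$. The constants $c,C>0$, and those hidden in $O(\cdot)$, are absolute.

*b) Model:* Let $f\colon\mathbb R^N\to\mathbb R$ be differentiable, $g\in\Gamma_0(\mathbb R^N)$, $P,Q\in\mathcal S_N^+$, and $F=P\nabla f$. The unrelaxed iteration of [1] is
$$x_{n+1}=\operatorname{prox}^Q_{\gamma g}\big(x_n-\gamma F(x_n)\big).\tag{1}$$
Our task is to approximate its fixed point set
$$\mathcal F=\{x\mid 0\in F(x)+Q^{-1}\partial g(x)\}.$$

**Assumption II.1.** For given constants $\delta\ge0$, $\eta>0$, $\Lambda>0$ and $0\le m\le\Lambda\le1/\eta$:

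(i) $f-\frac m2\|\cdot\|_{P^{-1}}^2$ and $\frac\Lambda2\|\cdot\|^2_{P^{-1}}-f$ are convex;

(ii) $\langle x-y,F(x)-F(y)\rangle_Q\ge\eta\|F(x)-F(y)\|_Q^2$ for all $x,y$;

(iii) $\ln\operatorname{cond}(PQ)\le\delta$.

This assumption is in force throughout. When $m>0$, we set
$$\kappa=\frac\Lambda m,\qquad \Gamma=1+\frac{\delta^2}{\eta m}.\tag{2}$$

For least squares with Hessian $M$, (i) says that the eigenvalues of $PM$ lie in $[m,\Lambda]$, and (ii) is the condition of [1]. In that case (ii) must hold for some $\eta>0$ if $\mathcal F$ is to be a singleton for every $g$. Indeed, suppose that $\|x\|_Q=1$ and $\langle x,PMx\rangle_Q=-\nu\le0$. Let $g$ be the indicator function of $\mathbb Rx$ plus $\frac\nu2\|\cdot\|_Q^2$. Then $\mathcal F$ is either empty or the whole line.

*c) Cost:* An algorithm knows $P$, $Q$ and the four constants, and it accesses $f$ through $\nabla f$. We count gradient evaluations. Our methods call $\operatorname{prox}^Q_{\gamma g}$ at most once per evaluation. Our lower bounds hold even if $g$ is completely known.

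*d) Normalization:* The change of variable $x\mapsto Q^{1/2}x$ replaces $(P,Q)$ by $(Q^{1/2}PQ^{1/2},\mathrm{Id})$. Replacing $(P,f)$ by $(P/t,tf)$ changes neither $F$ nor the constants. All algorithms and proofs are therefore written for
$$Q=\mathrm{Id},\qquad e^{-\delta}\,\mathrm{Id}\preceq P\preceq\mathrm{Id}.$$
Then
$$\|x\|\le\|x\|_{P^{-1}}\le e^{\delta/2}\|x\|.\tag{3}$$
If $\delta\le1$, then $e^\delta-1\le2\delta$, and so
$$\langle u,P^{-1}v\rangle\le\langle u,v\rangle+2\delta\|u\|\|v\|.\tag{4}$$

Given $\tilde x\in\mathcal F$, define
$$Y(y)=F(y)-F(\tilde x),\qquad E(y)=\langle y-\tilde x,Y(y)\rangle\ge\eta\|Y(y)\|^2.$$
If $x^+=\operatorname{prox}_{\gamma g}(x-\gamma F(y))$, the monotonicity of $\partial g$ gives
$$\langle x-x^+-\gamma Y(y),\,x^+-\tilde x\rangle\ge0.\tag{5}$$

## III. Acceleration with unmatched metrics

### A. Strong monotonicity

The two metrics may differ by a factor $e^\delta$. Strong convexity in one still implies strong monotonicity in the other, with a loss that is only quadratic in $\delta$.

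**Proposition III.1.** *If $m>0$, then $F$ is $\mu$-strongly monotone in the metric $Q$, with $\mu=m/(7\Gamma)$. The set $\mathcal F$ is a singleton, and Iteration (1) with $\gamma=\eta$ contracts by a factor $\sqrt{1-\eta\mu}$.*

*Proof.* Let $u=x-y$ and $v=F(x)-F(y)$. If $\delta\le1$, then (3), (4) and cocoercivity give
$$m\|u\|^2\le\langle u,P^{-1}v\rangle\le\langle u,v\rangle+\frac m2\|u\|^2+\frac{2\delta^2}{\eta m}\langle u,v\rangle.$$
Hence $m\|u\|^2\le4\Gamma\langle u,v\rangle$.

If $\delta>1$, consider $T=\mathrm{Id}-\eta(F-F(y))$, which fixes $y$. It is nonexpansive for $\|\cdot\|$ by Assumption II.1(ii), and $(1-\eta m)$-Lipschitz for $\|\cdot\|_{P^{-1}}$ by Assumption II.1(i). Thus $T^nx\to y$, and
$$\|T^{n+1}x-T^nx\|\le\eta\|v\|\min\{1,e^{\delta/2-n\eta m}\}.$$
Summing over $n\ge0$ and comparing with an integral,
$$\|u\|\le\eta\|v\|\Big(1+\frac{1+\delta/2}{\eta m}\Big)\le\frac{5\delta}{2m}\|v\|.$$
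Since $\eta\|v\|^2\le\langle u,v\rangle$, we get $m\|u\|^2\le7\Gamma\langle u,v\rangle$.

Finally, $\|u-\eta v\|^2\le\|u\|^2-\eta\langle u,v\rangle\le(1-\eta\mu)\|u\|^2$, and proximity operators are nonexpansive. □

### B. Two accelerated schemes

In this subsection $F$ is $\mu$-strongly monotone for some $\mu>0$, so that $\mathcal F=\{\tilde x\}$.

*a) Small mismatch:* We take a three-sequence scheme of the type in [4] and precondition its momentum as well as its gradient. Set
$$\Theta=1+\frac{2\delta}{\sqrt{\eta\mu}},\qquad\gamma_j=\frac{j}{4\Theta\Lambda},\qquad\tau_j=\frac{j(j+1)}{16\Theta^2\Lambda}.$$
Starting from $w_0=x_0$, iterate for $j\ge1$
$$\begin{aligned}
y_j&=(\tau_{j-1}\mathrm{Id}+\gamma_jP)^{-1}(\tau_{j-1}w_{j-1}+\gamma_jPx_{j-1}),\\
x_j&=\operatorname{prox}_{\gamma_jg}\big(x_{j-1}-\gamma_jF(y_j)\big),\\
w_j&=y_j+(\gamma_j/\tau_j)P(x_j-x_{j-1}).
\end{aligned}\tag{6}$$
We use this scheme only for $\delta\le1$. The matrix inverted in the first line then has condition number at most $e$.

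**Proposition III.2.** *Let $\delta\le1$, and let $\bar y_n$ be the average of $y_1,\dots,y_n$ with weights proportional to $\gamma_1,\dots,\gamma_n$. Then*
$$\|\bar y_n-\tilde x\|^2\le\frac{8\Theta\Lambda}{\mu n^2}\|x_0-\tilde x\|^2.$$

*Proof.* Let $D(y)=f(y)-f(\tilde x)-\langle\nabla f(\tilde x),y-\tilde x\rangle\ge0$, so that $\nabla D=P^{-1}Y$. We have $\|y-\tilde x\|^2\le E(y)/\mu$ and $\|Y(y)\|^2\le E(y)/\eta$. By convexity and (4),
$$D(y)\le\langle y-\tilde x,P^{-1}Y(y)\rangle\le\Theta E(y).\tag{7}$$
Smoothness and convexity give
$$\begin{aligned}
D(w_j)&\le D(y_j)+\langle P^{-1}Y(y_j),w_j-y_j\rangle+\tfrac\Lambda2\|w_j-y_j\|_{P^{-1}}^2,\\
D(y_j)&\le D(w_{j-1})+\langle P^{-1}Y(y_j),y_j-w_{j-1}\rangle.
\end{aligned}$$
Add these with weights $\tau_j$ and $\tau_{j-1}$. By (6),
$$\tau_j(w_j-y_j)+\tau_{j-1}(y_j-w_{j-1})=\gamma_jP(x_j-y_j),$$
so $P^{-1}$ cancels from the linear term. Also $\tau_j-\tau_{j-1}=\gamma_j/(2\Theta)$, $\Lambda\gamma_j^2\le\tau_j$ and $P\preceq\mathrm{Id}$. With (7), this yields
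$$\tau_jD(w_j)-\tau_{j-1}D(w_{j-1})\le\tfrac{\gamma_j}2E(y_j)+\gamma_j\langle Y(y_j),x_j-y_j\rangle+\tfrac12\|x_j-x_{j-1}\|^2.$$
On the other hand, (5) reads
$$\tfrac12\|x_j-\tilde x\|^2-\tfrac12\|x_{j-1}-\tilde x\|^2\le-\gamma_j\langle Y(y_j),x_j-\tilde x\rangle-\tfrac12\|x_j-x_{j-1}\|^2.$$
The two right-hand sides add up to $-\gamma_jE(y_j)/2$. Since $\tau_0=0$, summation gives $\sum_{j=1}^n\gamma_jE(y_j)\le\|x_0-\tilde x\|^2$. We conclude by strong monotonicity, Jensen's inequality, and $\sum_{j=1}^n\gamma_j\ge n^2/(8\Theta\Lambda)$. □

*b) Large mismatch:* The resolvent of $F$ is a proximity operator in the metric $P^{-1}$. It can be approximated quickly in that metric, and converting the accuracy through (3) costs only a factor $O(1+\delta)$. We use it in a Douglas–Rachford scheme with relative errors, as in [5], and varying steps, as in [6].

Set $\gamma_j=\eta(1+j/4)$, $y_0=x_0$ and $r_0=0$. For $j\ge1$, compute
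$$\begin{aligned}
x_j&=\operatorname{prox}_{\gamma_jg}\big(y_{j-1}-\gamma_jF(y_{j-1})\big),\\
z_j&=x_j+\gamma_jF(y_{j-1})-r_{j-1}.
\end{aligned}\tag{8}$$
Then find $y_j$ such that $r_j=y_j+\gamma_jF(y_j)-z_j$ satisfies
$$\|r_j\|\le\tfrac14\|y_{j-1}+\gamma_jF(y_{j-1})-z_j\|.\tag{9}$$

**Proposition III.3.** *Let $\bar y_n$ be the average of $y_0,\dots,y_{n-1}$ with weights proportional to $\gamma_1,\dots,\gamma_n$. Then*
$$\|\bar y_n-\tilde x\|^2\le\frac{32}{\eta\mu n^2}\|x_0-\tilde x\|^2.$$

*Proof.* Let $p_j=y_j-\tilde x+\gamma_jY(y_j)-r_j$. Fix $j\ge1$ and abbreviate
$$Y=Y(y_{j-1}),\quad E=E(y_{j-1}),\quad r=r_{j-1},\quad s=y_{j-1}-x_j.$$
Put $p=p_{j-1}+\frac\eta4Y=y_{j-1}-\tilde x+\gamma_jY-r$. Then
$$\|p\|^2-\|p_{j-1}\|^2=\tfrac\eta2E+\tfrac{\eta\gamma_j}2\|Y\|^2-\tfrac\eta2\langle r,Y\rangle-\tfrac{\eta^2}{16}\|Y\|^2\le\gamma_jE+\|r\|^2.$$
By (8), $p_j=p-s$. Inequality (5) becomes $\langle s,p+r\rangle\ge\|s\|^2+\gamma_jE$. Hence
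$$\|p_j\|^2-\|p\|^2\le-\|s\|^2+2\langle s,r\rangle-2\gamma_jE\le-\tfrac12\|s\|^2+2\|r\|^2-2\gamma_jE.$$
The vector on the right of (9) is $s+r$, so
$$4\|r_j\|^2\le\tfrac12\|s\|^2+\tfrac12\|r\|^2.$$
Adding the three estimates shows that $V_j=\|p_j\|^2+4\|r_j\|^2$ satisfies
$$V_j\le V_{j-1}-\gamma_jE(y_{j-1}).$$
Since $V_0\le4\|x_0-\tilde x\|^2$ and $\sum_{j=1}^n\gamma_j\ge\eta n^2/8$, we conclude as before. □

**Lemma III.4.** *Condition (9) can be met with*
$$O\Big((1+\delta)\sqrt{\frac{1+\gamma_j\Lambda}{1+\gamma_jm}}\Big)$$
*evaluations of $F$. If $f$ is quadratic, it can also be met with $O\big(\sqrt{(1+\delta)\gamma_j/\eta}\big)$ evaluations.*

The proof is in Appendix B. This second scheme uses $P$ only through $F$ and never inverts it.

### C. Complexity results

**Theorem III.5.** *Let $m>0$, let $\kappa$ and $\Gamma$ be given by (2), and let $\varepsilon\in\,]0,1/4]$.*

*(i) Under Assumption II.1, a deterministic algorithm returns $x$ with*
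$$\|x-\tilde x\|_Q\le\varepsilon\|x_0-\tilde x\|_Q\tag{10}$$
*after at most $C\,\Gamma\sqrt\kappa\ln(1/\varepsilon)$ gradient evaluations.*

*(ii) Suppose that $\kappa\ge5000$, and that $\delta^2\kappa\ge5000$ or $\eta=1/\Lambda$. Consider a randomized algorithm making at most $n$ gradient evaluations. If it achieves (10) with probability at least $1/2$ on every least-squares instance of any dimension satisfying Assumption II.1, then*
$$n+1\ge c\,\Gamma\sqrt\kappa\ln(1/\varepsilon).$$

*Proof of (i).* By restarting, it suffices to halve the error. Take $\mu=m/(7\Gamma)$.

If $\delta\le1$, then $\Theta\le1+2\sqrt7\,\Gamma\le7\Gamma$. By Proposition III.2, $\lceil40\Gamma\sqrt\kappa\rceil$ iterations of (6) suffice.

If $\delta>1$, then $1/(\eta\mu)\le7\Gamma^2/\delta^2$ and $\Gamma\ge\delta$. By Proposition III.3, $\lceil30\Gamma/\delta\rceil$ iterations of (8)–(9) suffice. By Lemma III.4, each costs $O(\delta\sqrt\kappa)$ evaluations. □

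Without strong convexity, we measure accuracy by the residual
$$\operatorname{res}(x)=\operatorname{dist}_Q\big(0,F(x)+Q^{-1}\partial g(x)\big).$$

**Theorem III.6.** *Let $m=0$, $\Lambda=1/\eta$, $K\ge1$, and*
$$\mathcal T(K)=\min\big\{K,\ \sqrt K+\sqrt\delta\,K^{3/4}\big\}.$$

*(i) Suppose that Assumption II.1 holds and $\mathcal F\ne\varnothing$. If $f$ is quadratic or $\delta\le1$, a deterministic algorithm returns $x$ with*
$$\operatorname{res}(x)\le\frac{\operatorname{dist}_Q(x_0,\mathcal F)}{\eta K}\tag{11}$$
*after at most $C\,\mathcal T(K)$ gradient evaluations. For general $f$ and $\delta>1$, the same holds with $\sqrt\delta$ replaced by $\delta$ in $\mathcal T$.*

*(ii) Consider a randomized algorithm making at most $n$ gradient evaluations. If it achieves (11) with probability at least $1/2$ on every such least-squares instance of any dimension, then $n+1\ge c\,\mathcal T(K)$.*

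Part (i) is proved in Appendix C. For fixed $\delta>0$, the optimal residual for least squares is thus of order $n^{-4/3}$. This lies strictly between the order $n^{-2}$ for matched metrics and the order $n^{-1}$ for general cocoercive operators [7].

## IV. Worst-case instances

*a) Construction:* We couple several copies of a tridiagonal Toeplitz operator, in the spirit of [8]. The coupling is symmetric in the metric $P^{-1}$. It turns into a drift once the regularizer ties the copies together.

Fix
$$0<\mu\le1,\qquad0\le\alpha\le\min\{\delta,1\}^2/36,$$
and define
$$k=\max\{2,\lceil\delta\rceil\},\qquad\zeta=\frac{\delta}{3k},\qquad a=\frac{\alpha}{\zeta^2},\qquad\vartheta=\cos\frac\pi{k+1}\ge\frac12.$$
When $\alpha=0$, both $a$ and $\alpha/\delta$ are read as $0$. Since $\min\{\delta,1\}/6\le\zeta\le1/3$, we have $a\le1$.

Let $J$ be the $k\times k$ matrix with ones on its superdiagonal and zeros elsewhere. Let $u$ be a unit eigenvector of $J+J^\top$ for its largest eigenvalue, which is $2\vartheta$. For an orthogonal $d\times d$ matrix $U$, put
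$$B=a\,\mathrm{Id}+\tfrac{\sqrt a}2(U-U^\top),\qquad\Delta=2\,\mathrm{Id}-U-U^\top.$$
On $\mathbb R^k\otimes\mathbb R^d$, let $Q=\mathrm{Id}$ and
$$\begin{aligned}
L&=(\mu+2a\vartheta)\mathrm{Id}+2\,\mathrm{Id}\otimes\Delta-(1+\zeta)J\otimes B-(1-\zeta)J^\top\otimes B^\top,\\
P&=\operatorname{Diag}(1,q,\dots,q^{k-1})\otimes\mathrm{Id},\qquad q=\frac{1-\zeta}{1+\zeta}.
\end{aligned}\tag{12}$$

**Proposition IV.1.** *For every $U$:*

*(i) $M=P^{-1}L$ is symmetric positive definite, and $\ln\operatorname{cond}P\le\delta$;*

*(ii) the eigenvalues of $L$ lie in $[\mu+\alpha/2,\,14]$;*

*(iii) for every $x$,*
$$\langle x,Lx\rangle\ge\mu\|x\|^2,\qquad\|Lx\|^2\le\Big(32+\frac{720\,\alpha^2}{\delta^2\mu}\Big)\langle x,Lx\rangle.$$

*Proof.* The choice of $q$ makes $M$ symmetric, and $(k-1)\ln(1/q)\le3\zeta k=\delta$.

Diagonalize $U$ over $\mathbb C$. To an eigenvalue $e^{i\omega}$ correspond the eigenvalue $t=2-2\cos\omega\in[0,4]$ of $\Delta$ and an eigenvalue of $B$ with modulus $h=(a^2+a\sin^2\omega)^{1/2}$. Since $\sin^2\omega\le t$,
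$$h\le\sqrt2,\qquad h\le a+t/2,\qquad h^2\le a^2+t.$$
Conjugation by a diagonal unitary matrix removes the phase of this eigenvalue. So $L$ is unitarily equivalent to a direct sum of blocks $A+Z$, where
$$A=(\mu+2a\vartheta+2t)\mathrm{Id}-h(J+J^\top),\qquad Z=-\zeta h(J-J^\top).$$

The tridiagonal matrix $A+Z$ has eigenvalues
$$\mu+2a\vartheta+2t-2h\sqrt{1-\zeta^2}\cos\frac{j\pi}{k+1},\qquad1\le j\le k.$$
They are at most $11+2\sqrt2<14$, and at least $\mu+2a\vartheta(1-\sqrt{1-\zeta^2})\ge\mu+\alpha/2$. This proves (ii) and the positivity of $M$.

Let $G=2\vartheta\,\mathrm{Id}-J-J^\top\succeq0$. Then
$$(\mu+t)\mathrm{Id}+hG\preceq A\preceq14\,\mathrm{Id},$$
which gives strong monotonicity. Writing a central difference as the sum of two one-sided differences, and using $2-2\vartheta\le10/k^2$, we get
$$\|(J-J^\top)x\|^2\le4\langle x,(2\,\mathrm{Id}-J-J^\top)x\rangle\le4\langle x,Gx\rangle+\frac{40}{k^2}\|x\|^2.$$
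Since $\zeta\le1/3$, $k\ge2$ and $\zeta a/k=3\alpha/\delta$, it follows that
$$\|Zx\|^2\le2\langle x,(t\,\mathrm{Id}+hG)x\rangle+\frac{360\,\alpha^2}{\delta^2}\|x\|^2\le\Big(2+\frac{360\,\alpha^2}{\delta^2\mu}\Big)\langle x,Ax\rangle.$$
Together with $\|Ax\|^2\le14\langle x,Ax\rangle$, this proves (iii). □

*b) The fixed point:* Fix a unit vector $b\in\mathbb R^d$. Take $x_0=0$, let $g$ be the indicator function of $u\otimes\mathbb R^d$, and let
$$f(x)=\tfrac12\langle x,Mx\rangle-\langle P^{-1}(u\otimes b),x\rangle.$$
Up to a constant, $f$ is a least-squares loss, and $F(x)=Lx-u\otimes b$. Since $\langle u,Ju\rangle=\vartheta$, compressing $L$ to $u\otimes\mathbb R^d$ gives $\tilde x=u\otimes\ell(U)^{-1}b$, where
$$\ell(z)=\mu+4-(2+v)z-(2-v)z^{-1},\qquad v=\vartheta\sqrt\alpha.$$

We have $\ell(1)>0$, and $\ell$ tends to $-\infty$ at both ends of $]0,+\infty[$. Its two roots therefore satisfy $0<\rho'<1<1/\rho$. Their product is $(2-v)/(2+v)\le1$, so $\rho'\le\rho$. Hence $\ell(U)^{-1}b$ is a positive multiple of
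$$\sum_{j\ge0}\rho^jU^jb+\sum_{j\ge1}(\rho')^jU^{-j}b.\tag{13}$$
Writing $\rho=e^{-s}$, the equation $\ell(e^s)=0$ gives
$$\mu=4(\cosh s-1)+2v\sinh s\ge2s^2+\sqrt\alpha\,s.$$
Consequently,
$$\rho\ge e^{-1/n_*},\qquad n_*=\max\{1/\sqrt\mu,\ \sqrt\alpha/\mu\}.\tag{14}$$

Each gradient evaluation uncovers only one more power of $U$ on each side of (13). The next statement, proved in Appendix D, makes this precise.

**Proposition IV.2.** *For every randomized algorithm making at most $n$ gradient evaluations, there exist $d$ and $U$ such that, with probability greater than $1/2$, its output satisfies*
$$\|x-\tilde x\|>\tfrac12e^{-(n+1)/n_*}\|\tilde x\|.$$

*c) Proof of Theorem III.5(ii):* Rescale $f$ so that $\Lambda=64$. Then $m=64/\kappa$ and $\eta\le1/64$.

If $\delta^2\kappa\ge5000$, choose
$$\alpha=2m,\qquad\mu=\frac{1440\,\eta\alpha^2}{\delta^2}=\frac{5760\,m}{\Gamma-1}.$$
These values are admissible, because $\kappa\min\{\delta,1\}^2\ge5000$ and $\Gamma-1\ge\delta^2\kappa$. Assumption II.1 follows from Proposition IV.1, since $32+1/(2\eta)\le1/\eta$. Moreover, $n_*\ge\sqrt\alpha/\mu\ge c\,\Gamma\sqrt\kappa$.

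Otherwise, $\eta=1/\Lambda$ and $\Gamma\le5001$. Choose $\alpha=0$ and $\mu=m$. Assumption II.1 again holds, and $n_*=\sqrt\kappa/8$.

In both cases, Proposition IV.2 forces $n+1\ge n_*\ln\frac1{2\varepsilon}\ge\frac{n_*}2\ln\frac1\varepsilon$. □

*d) Proof of Theorem III.6(ii):* We may assume that $\eta=1/64$ and, by decreasing $c$, that $K\ge512$. Choose
$$\mu=\frac{512}K,\qquad\alpha=\min\Big\{\frac{\min\{\delta,1\}^2}{36},\ \frac{\delta\sqrt\mu}5\Big\}.$$
Assumption II.1 holds because $32+720/25\le64$. Since $\operatorname{res}(x)\ge\mu\|x-\tilde x\|$, inequality (11) implies $\|x-\tilde x\|\le\|\tilde x\|/8$. Proposition IV.2 then gives
$$n+1\ge n_*\ge c\max\big\{\sqrt K,\ \min\{K,\ \delta K,\ \sqrt\delta\,K^{3/4}\}\big\}.$$
If $\delta\le K^{-1/2}$, then $\mathcal T(K)\le2\sqrt K$. If not, then $\delta K\ge\sqrt\delta\,K^{3/4}$. The claim follows in either case. □

*e) Consequences:* Take $U=\mathrm{Id}$ in the instances of paragraph c), for which $\mu\le Cm/\Gamma$. Iteration (1) then multiplies the error by exactly $1-\gamma\mu$. Under the restrictions of Theorem III.5(ii), Proposition III.1 is therefore sharp up to a constant. With any step $\gamma<2\eta$, the basic iteration needs at least $c\,\Gamma/(\eta m)$ steps per digit. This completes the table of Section I.

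We can also compare with giving up the preconditioner $P$. The condition number of $f$ in the metric $Q$ is at most $\kappa e^\delta$. Restarted FISTA in that metric thus finds the minimizer of $f+g$ with $O(\sqrt{\kappa e^\delta})$ evaluations per digit.

- When $\delta$ is large and the other constants are fixed, the unmatched bound is exponentially smaller than this one.
- When $\delta=1$, $\eta=1/\Lambda$ and $\kappa$ is large, the minimizer costs $O(\sqrt\kappa)$. The unmatched fixed point costs order $\kappa^{3/2}$ in the worst case.

## V. Conclusion

For symmetric positive-definite preconditioners and a cocoercive preconditioned gradient, the mismatch multiplies the accelerated complexity by at most a constant times $1+\ln^2\operatorname{cond}(PQ)/(\eta m)$. In the parameter range of Theorem III.5(ii), this factor is unavoidable. Without strong convexity, any fixed mismatch lowers the optimal residual exponent for least squares from $2$ to $4/3$.

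Our methods require the constants of Assumption II.1. They compute the same fixed point as [1], so they keep its bias. The lower bounds concern high dimension and access to the loss through its gradient. For nonquadratic losses with $m=0$ and $\delta>1$, a factor of at most $\sqrt\delta$ remains between our two bounds.

## Appendix A: Earlier acceleration results

Work on mismatched proximal methods [1], [2], [9], [10] provides convergence conditions, error bounds, and linear rates under strong monotonicity. To our knowledge, it gives no optimal complexity bound for unmatched preconditioning.

If only cocoercivity and strong monotonicity are used, the optimal cost per digit is of order $1/(\eta\mu)$ [7]. Methods that separate a gradient part from a monotone remainder with Lipschitz constant $\beta$ have cost of order $\sqrt{\Lambda/\mu}+\beta/\mu$; see [11] and, for the strongly monotone case, [12]. For $\delta=1$ and $\eta=1/\Lambda$, both bounds can be of order $\kappa^2$ on our class, against $\kappa^{3/2}$ in Theorem III.5. To see this, take the direct sum of the instance of Section IV-e and the instance (12) with $\alpha=1/36$ and $\mu=1$.

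The spectral approach of [13] gives local accelerated rates for smooth unconstrained problems. It cannot account for the regularizer here: the spectrum of $PM$ is real, which would suggest the cost $\sqrt\kappa$.

The square-root dependence on $\eta\mu$ in Proposition III.3 is known for exact Douglas–Rachford splitting [14]. The ingredients specific to our problem are the transfer between metrics in Proposition III.1, the preconditioned momentum in (6), and the instances (12).

## Appendix B: Proof of Lemma III.4

Write $\gamma=\gamma_j\ge\eta$ and $R(y)=y+\gamma F(y)-z_j$.

*General case.* In the metric $P^{-1}$, the map $R$ is the gradient of $\varphi=\gamma f+\frac12\|\cdot-z_j\|_{P^{-1}}^2$. This function is $\Lambda'$-smooth and $m'$-strongly convex, with $\Lambda'=1+\gamma\Lambda$ and $m'=1+\gamma m$. Let $y^*$ be its minimizer. We use two published bounds in this metric, both for $n$ steps from a starting point $y$:

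- The fast gradient method gives an objective gap of at most $2\Lambda'\|y-y^*\|^2_{P^{-1}}/(n+1)^2$ [3].
- The method OGM-G gives a squared gradient norm of at most $4\Lambda'(\varphi(y)-\varphi(y^*))/(n+1)^2$ [15].

Run them in succession, as in [16]. Since $m'\|y-y^*\|_{P^{-1}}\le\|R(y)\|_{P^{-1}}$, this multiplies $\|R\|_{P^{-1}}$ by at most $3\Lambda'/(m'n^2)$. Each halving thus costs $O(\sqrt{\Lambda'/m'})$ evaluations. By (3), it suffices to divide this norm by $4e^{\delta/2}$, which takes $O(1+\delta)$ halvings.

*Quadratic case.* Let $M$ be the Hessian of $f$, and let $T=\mathrm{Id}-\eta PM$. Then $T$ is nonexpansive. It is also self-adjoint in the metric $P^{-1}$, with spectrum in $[0,1]$. By (3), every polynomial $p$ satisfies
$$\|p(T)\|\le e^{\delta/2}\max_{[0,1]}|p|.\tag{15}$$

We use the approximation of monomials from [17]. Put $t_0=1+\eta/\gamma\le2$, and let $n$ be the least integer with $t_0^n\ge9$. Then $t_0^n\le18$ and $n=O(\gamma/\eta)$. Let $S$ be a sum of $n$ independent uniform signs, and let $\mathsf T_i$ be the Chebyshev polynomial of degree $i$. Substituting $t=\cos\phi$ shows that $t^n=\mathbb E\,\mathsf T_{|S|}(t)$. Define
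$$p(t)=\mathbb E\big[\mathsf T_{|S|}(t)\,1_{|S|\le l}\big],\qquad l=\big\lceil\sqrt{n(\delta+26)}\big\rceil.$$
Hoeffding's inequality gives $\mathbb P(|S|>l)\le2e^{-\delta/2-13}$. Applying (15) to $p(t)-t^n$, and using $\|T^n\|\le1$, we obtain $\|p(T)\|\le2$.

Write $t_0=\cosh\phi$, so that $\cosh2\phi=2t_0^2-1\le t_0^4$. By the Cauchy–Schwarz inequality,
$$t_0^n-p(t_0)=\mathbb E\big[e^{\phi S}1_{|S|>l}\big]\le\sqrt2\,t_0^{2n}e^{-13/2}<1.$$
Hence $p(t_0)\ge8$.

The linear part of $R$ is $(\gamma/\eta)(t_0\mathrm{Id}-T)$. Consider the polynomial $\psi(t)=(1-p(t)/p(t_0))/(t_0-t)$, and set
$$y_j=y_{j-1}-(\eta/\gamma)\,\psi(T)R(y_{j-1}).$$
Then $R(y_j)=p(T)R(y_{j-1})/p(t_0)$, which gives (9) with $O(l)$ evaluations. □

## Appendix C: Proof of Theorem III.6(i)

First suppose that $F$ is $\mu$-strongly monotone, and put $K'=1/(\eta\mu)\ge1$. We can halve the distance to the fixed point in three ways:

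- Iteration (1) takes $O(K')$ evaluations.
- If $\delta\le1$, Proposition III.2 gives $O\big(\sqrt{K'(1+\delta\sqrt{K'})}\big)$ evaluations.
- If $\delta>1$, Proposition III.3 needs $O(\sqrt{K'})$ iterations, all with $\gamma_j/\eta=O(\sqrt{K'})$. By Lemma III.4, the total is $O(\sqrt\delta\,K'^{3/4})$ for quadratic $f$, and $O(\delta K'^{3/4})$ in general.

One halving therefore costs $O(\mathcal T(K'))$, with the stated modification of $\mathcal T$ for general $f$.

We now use accumulated regularization, as in [18]. For $\sigma>0$, we define recursively a procedure that returns a point with residual at most $\sigma D_0$, where $D_0=\operatorname{dist}(x_0,\mathcal F)$.

If $\sigma\ge2/\eta$, return $x=\operatorname{prox}_{\eta g}(x_0-\eta F(x_0))$. The vector
$$\eta^{-1}\big[(\mathrm{Id}-\eta F)(x_0)-(\mathrm{Id}-\eta F)(x)\big]$$
belongs to $F(x)+\partial g(x)$. Its norm is at most $\|x_0-x\|/\eta\le2D_0/\eta$.

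Otherwise, add $\frac\sigma4\|\cdot-x_0\|^2_{P^{-1}}$ to $f$. This replaces $F$ by $F'=F+\frac\sigma2(\cdot-x_0)$, which is $\frac\sigma2$-strongly monotone. Assumption II.1 still holds, with the same $\delta$ and with $\Lambda=1/\eta$ increased by $\sigma/2$. The new fixed point $x'$ is the image of $x_0$ under a resolvent of $F+\partial g$, so $\|x'-x_0\|\le D_0$.

Four halvings give a point within $D_0/16$ of $x'$. From that point, call the procedure for $F'$ with parameter $4\sigma$. Its output $x$ has residual at most $\sigma D_0/4$ for $F'$, and hence $\|x-x'\|\le D_0/2$. The residual for $F$ is then at most
$$\frac{\sigma D_0}4+\frac\sigma2\|x-x_0\|\le\sigma D_0.$$

Start with $\sigma_0=1/(\eta K)$. At depth $i$ the parameter is $\sigma_i=4^i\sigma_0$, and the inverse cocoercivity constant on entry is at most $1/\eta+\sigma_i/6$. So the recursion has stopped by the time $\sigma_i\ge3/\eta$. At earlier depths, the regularized problem has $K'\le6K4^{-i}$. Since $\mathcal T(t/4)\le\mathcal T(t)/2$, the costs sum to $O(\mathcal T(K))$. □

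## Appendix D: Proof of Proposition IV.2

The idea of simulating an adaptive algorithm by a block Krylov method comes from [19]; see also [20]. For a random orthogonal matrix there is a short direct argument. Fix the internal randomness of the algorithm, and draw $U$ from Haar measure.

*Simulation.* By (12), a gradient evaluation is determined by the images under $U$ and $U^\top$ of the $k$ blocks of the query. We reveal more than this. Maintain a list of vectors, initially containing only $b_0=b$, and let $\mathcal V$ be its span.

For each block of a query in turn, append a unit vector $b_i\perp\mathcal V$ such that the block lies in the enlarged span. If the block already lies in $\mathcal V$, choose $b_i\perp\mathcal V$ by a fixed measurable rule. After all $k$ blocks are treated, reveal and append the images under $U$ and $U^\top$ of every vector on the list. This determines the answer to the query.

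At the end, append one more vector $b_i$ for the component $(u^\top\otimes\mathrm{Id})x$ of the output $x$. This component then lies in
$$\mathcal W=\operatorname{span}\{U^jb_i\mid|j|\le n,\ 0\le i\le kn+1\}.$$

*Asymptotic orthogonality.* We claim that, as $d\to\infty$,
$$\langle b_i,U^jb_l\rangle\to0\quad\text{in probability}\tag{16}$$
for all fixed $l\le i$ and $j\in\mathbb Z$, unless $l=i$ and $j=0$.

Condition on the history at the moment when $b_i$ is chosen, and let $\mathcal V$ be the span just before it is appended. By induction on the revealed products, $U$ is uniform among the orthogonal matrices consistent with them. All their inputs and outputs lie in $\mathcal V$. The conditional law of $U$ is therefore invariant under conjugation by orthogonal matrices that fix $\mathcal V$ pointwise.

It follows that the law of $\langle b_i,U^jb_l\rangle$ is unchanged if $b_i$ is replaced by a uniform unit vector of $\mathcal V^\perp$, conditionally independent of $U$. We can obtain such a vector by projecting and normalizing an independent uniform unit vector $\xi\in\mathbb R^d$. Since $\dim\mathcal V$ is bounded independently of $d$, the result differs from $\xi$ by $o(1)$ in probability.

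If $l<i$, then $\mathbb E\langle\xi,U^jb_l\rangle^2=1/d$. If $l=i$, then given $U$, the variable $\langle\xi,U^j\xi\rangle$ has mean $\operatorname{tr}(U^j)/d$ and variance $O(1/d)$. For fixed $j\ne0$, $\operatorname{tr}(U^j)$ converges in distribution as $d\to\infty$ [21]. This proves (16), with estimates that do not depend on the algorithm.

*Conclusion.* By (16), every fixed finite family of vectors $U^jb_i$ is asymptotically orthonormal. The series (13) converges absolutely, uniformly in $U$. Its squared distance to $\mathcal W$, divided by its squared norm, therefore converges in probability to
$$\frac{\sum_{j>n}\big(\rho^{2j}+(\rho')^{2j}\big)}{1+\sum_{j\ge1}\big(\rho^{2j}+(\rho')^{2j}\big)}\ \ge\ \frac12\rho^{2n+2}.$$
For large $d$, we thus have $\|x-\tilde x\|>\frac12\rho^{n+1}\|\tilde x\|$ with probability greater than $1/2$ over $U$ and the internal randomness. By averaging, the same holds for some fixed $U$, and (14) completes the proof. □

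## References

[1] M. Savanier, E. Chouzenoux, J.-C. Pesquet, and C. Riddell, "Unmatched preconditioning of the proximal gradient algorithm," *IEEE Signal Process. Lett.*, vol. 29, 2022.

[2] E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, "Convergence of proximal gradient algorithm in the presence of adjoint mismatch," *Inverse Problems*, vol. 37, no. 6, 2021.

[3] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[4] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, 2006.

[5] J. Eckstein and W. Yao, "Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM," *Math. Program.*, vol. 170, 2018.

[6] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.*, vol. 25, 2017.

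[7] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proc. ICML*, 2022.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[9] E. Chouzenoux, J.-C. Pesquet, and F. Roldán, "Solution of mismatched monotone+Lipschitz inclusion problems," arXiv:2310.06402.

[10] J.-C. Pesquet and F. Roldán, "Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems," arXiv:2608.22687.

[11] Y. Chen, G. Lan, and Y. Ouyang, "Accelerated schemes for a class of variational inequalities," *Math. Program.*, vol. 165, 2017.

[12] J. Lee, E. K. Ryu, and C. Yun, "Nesterov acceleration with operator decomposition," arXiv:2604.11105.

[13] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," in *Proc. AISTATS*, 2020.

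[14] P. Giselsson, "Tight global linear convergence rate bounds for Douglas–Rachford splitting," *J. Fixed Point Theory Appl.*, vol. 19, 2017.

[15] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

[16] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, "Primal–dual accelerated gradient methods with small-dimensional relaxation oracle," *Optim. Methods Softw.*, vol. 36, 2021.

[17] D. J. Newman and T. J. Rivlin, "Approximation of monomials by lower degree polynomials," *Aequationes Math.*, vol. 14, 1976.

[18] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Proc. NeurIPS*, 2018.

[19] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *J. ACM*, vol. 71, 2024.

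[20] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842.

[21] P. Diaconis and M. Shahshahani, "On the eigenvalues of random matrices," *J. Appl. Probab.*, vol. 31A, 1994.
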